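# The Price of a Trust Region in Networked Safe Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust-region methods for safe multi-agent reinforcement learning (MARL) certify an update by charging each agent a KL penalty. In the standard bounds, the penalty weights add up to order $n$, the number of agents. We ask how small this total can be under a Dobrushin condition, the usual hypothesis of scalable MARL. Let $\gamma$ be the discount factor, $\lambda$ the Dobrushin coefficient, and $\Delta$ the number of agents on which one agent depends. Under the standard condition $\gamma\lambda<1$ alone, the answer is $\Theta(\sqrt n)$, however small $\lambda>0$ is. On bounded-degree networks there is a second threshold. The total is bounded when $\gamma\lambda^2<1$. When $\gamma\lambda^2>1$, it grows like $n^{1-\alpha/2}$ with $\alpha=\log(1/\gamma)/\log\lambda$, up to a loss in the exponent that vanishes for large degree. Between the two thresholds, the penalty $\mathrm{KL}^{p/2}$ has bounded total weight for $1<p<\alpha$, and this fails for $p>\alpha$. These statements follow from upper and lower bounds whose exponents match in both $n$ and $\Delta$. They hold for local surrogates and for centralized sequential surrogates alike.

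## 1 Introduction

A team of agents operating under safety constraints needs to know, before deploying a new policy, that its costs will remain acceptable. Trust-region methods provide such a certificate. They predict the change in a return by a surrogate computed under the old policy, and they cover the prediction error by a penalty $\sum_h\nu_hD_{\rm KL}^{\max}(\pi^h,\bar\pi^h)$. When all agents move by a similar amount, the total weight $\sum_h\nu_h$ determines how large a step can be certified. We call the smallest valid total the *price* of the trust region.

Two lines of work bear on this quantity. The first extends TRPO [2] to teams through sequential updates [3, 4]. It needs no network structure, but every agent is charged a weight of constant order, so the total is of order $n$. The second assumes that influence between agents is limited, and obtains value approximations whose accuracy does not depend on $n$ [5, 6, 7, 8].

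Zhang et al. [1] combine the two. Under a Dobrushin condition, they weight each agent's KL penalty by the size of that agent's own advantage function. For a local reward these weights have a bounded sum, so their proposal suggests that correlation decay makes the price independent of $n$. However, a Dobrushin condition limits the effect of one perturbation, whereas the error of a surrogate comes from pairs of perturbations. We therefore ask what the price really is.

Our contributions are the following.

- We determine the exponents of the price in $n$ and in the degree $\Delta$, for every discount factor and Dobrushin coefficient. Under $\gamma\lambda<1$, the total of order $n$ in [3, 4] improves to $O(\sqrt n)$. This is optimal up to a constant when the degree is unrestricted.
- On bounded-degree networks, we show that the threshold for a bounded price is $\gamma\lambda^2=1$. For the penalty $\mathrm{KL}^{p/2}$ it is $\gamma\lambda^p=1$. The lower bounds also apply to centralized critics that condition on the actions of earlier agents.
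- For bounded degree and any $\gamma\lambda<1$, a fractional penalty gives a simultaneous update that is safe and monotone, with a progress guarantee whose constants do not depend on $n$.

## 2 Preliminaries

### 2.1 Constrained Markov game

Each of $n$ agents has a finite state space and a finite action space. Write $z^i=(s^i,a^i)$ and $z=(z^1,\dots,z^n)$. Transitions and policies factorize:

$$P(s'\mid z)=\prod_iP^i(s'^i\mid z),\qquad \pi(a\mid s)=\prod_i\pi^i(a^i\mid s).$$

The initial state has law $\mu_0$, and $\gamma\in(0,1)$. A *signal* $f(z)$ is a reward or a cost. Its return is

$$J(\pi)=\sum_{T\ge0}\gamma^TF_T(\pi),\qquad F_T(\pi)=\mathbb E_\pi f(z_T).$$

The team maximizes the return of a reward subject to upper bounds on the returns of costs. Until Section 3.3 we consider one signal.

Let $\mu_t$ be the law of $s_t$ under $\pi$, and let $\rho_\pi=\sum_t\gamma^t\mu_t$. Let $A_\pi(s,a)$ be the advantage function, and let $A^h_\pi(s,a^h)$ be its average over $a^{-h}\sim\pi^{-h}(\cdot\mid s)$.

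### 2.2 Spatial correlation decay

For a function $g$ on a product space, $\delta_i(g)$ is the largest change in $g$ caused by changing coordinate $i$. For $i\ne k$, let

$$\delta_{ik}(g)=\sup\big|g(x^{11})-g(x^{10})-g(x^{01})+g(x^{00})\big|.$$

Here the first superscript chooses between two values of coordinate $i$, the second chooses between two values of coordinate $k$, and the other coordinates are common. A nonnegative row vector $u$ and a nonnegative matrix $H$ *dominate* $g$ if $\delta_i(g)\le u_i$ for all $i$ and $\delta_{ik}(g)\le H_{ik}$ for all $i\neq k$.

A product kernel has *influence at most $M$* if changing input $j$ moves the law of output $i$ by at most $M_{ij}$ in total variation (TV). We write $\|M\|$ for the largest row sum and $|M|$ for the sum of all entries, and use $|\cdot|$ for vectors too. A matrix is *$\Delta$-sparse* if each row has at most $\Delta$ nonzero entries. The choice $\Delta=n$ imposes no sparsity.

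**Assumption 2.1 (Dynamics).** The kernel $P$ has influence at most $K$, where $K$ is $\Delta$-sparse.

**Assumption 2.2 (Policies).** A nonnegative $\Delta$-sparse matrix $B$ with unit diagonal is given. A policy is *admissible* if, for $j\ne h$, changing $s^j$ moves $\pi^h(\cdot\mid s)$ by at most $B_{hj}$ in TV. All policies below are admissible.

**Assumption 2.3 (Signal).** The signal depends on at most $\Delta$ of the pairs $z^i$, and $\sum_i\delta_i(f)\le1$.

An *$(n,\Delta,\lambda)$-instance* satisfies these assumptions with $\|K\|\,\|B\|\le\lambda$. The factor $\|B\|\ge1$ accounts for feedback through $\kappa$-hop policies, as in [8]. Put

$$\alpha=\frac{\log(1/\gamma)}{\log\lambda}\quad\text{if }\lambda>1,\qquad \alpha=\infty\quad\text{if }0<\lambda\le1.$$

For $p>0$, the condition $\gamma\lambda^p<1$ is equivalent to $p<\alpha$.

The Dobrushin matrix $W$ of [1] uses the $\ell_1$ norm, so one can take $K=W/2$. For policies that read only their own state, $B=I$, and the condition $\zeta<2/\gamma$ of [1] gives $\gamma\lambda<1$.

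## 3 The price of a trust region

We first define the price and write the surrogate error as a sum over pairs of policy changes. We then bound the price from both sides and derive a safe update. Throughout, $C$ denotes a constant depending only on $\gamma$, $\lambda$ and the penalty exponent $p$.

### 3.1 Surrogate error

Consider an old policy $\pi$ and a new policy $\bar\pi$. The *local surrogate* is the one in [1], without truncation:

$$L^{\rm loc}=\sum_hL^h(\bar\pi^h),\qquad L^h(\bar\pi^h)=\sum_s\rho_\pi(s)\,\mathbb E_{a^h\sim\bar\pi^h(\cdot\mid s)}A_\pi^h(s,a^h).$$

The *sequential surrogate* is

$$L^{\rm seq}=\sum_s\rho_\pi(s)\,\mathbb E_{a\sim\bar\pi(\cdot\mid s)}A_\pi(s,a).$$

By the advantage decomposition of [3], this is the sum of the objectives optimized in a sequential update. Every statement about $L$ below holds for either surrogate. Put

$$\varepsilon_h=\max_sD_{\rm KL}\big(\pi^h(\cdot\mid s)\,\|\,\bar\pi^h(\cdot\mid s)\big)^{1/2}.$$

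**Definition 3.1.** Let $1<p\le2$. Weights $\nu\ge0$ are *valid at $\pi$* if, for every $\bar\pi$ with all $\varepsilon_h$ finite,

$$|J(\bar\pi)-J(\pi)-L|\le\sum_h\nu_h\varepsilon_h^p.\tag{1}$$

The *price* $\mathcal P_p(n,\Delta)$ is the supremum of $\inf\{|\nu|:\nu\text{ is valid at }\pi\}$ over all $(n,\Delta,\lambda)$-instances and all $\pi$.

The usual KL penalty is the case $p=2$. The definition allows the weights to depend on the entire game and on $\pi$.

Let $\Pi$ be the kernel $s\mapsto(s,a)$ with $a\sim\pi(\cdot\mid s)$. It is a product kernel with influence at most $B$. Define $\bar\Pi$ and $\bar\mu_t$ from $\bar\pi$. Let $\Pi_I$ be the kernel in which only the agents in $I$ use $\bar\pi$, and abbreviate $\Pi_{\{h\}}$ to $\Pi_h$. Kernels act on functions by taking expectations. Set

$$g_b=(P\Pi)^bf,\qquad \psi_b=(\bar\Pi-\Pi)g_b,\qquad \chi_b=\psi_b-\sum_h(\Pi_h-\Pi)g_b.$$

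The action-value function is $\sum_b\gamma^bg_b$. Hence $L=\sum_T\gamma^TL_T$, where

$$L_T^{\rm seq}=\sum_{b\le T}\mu_{T-b}\psi_b,\qquad L_T^{\rm loc}=\sum_{b\le T}\mu_{T-b}(\psi_b-\chi_b).$$

**Lemma 3.2 (Error decomposition).** *Define*

$$R_{T,b,0}=\mu_{T-b}\chi_b,\qquad R_{T,b,l}=\bar\mu_{T-b-l}(\bar\Pi-\Pi)P(\Pi P)^{l-1}\psi_b\quad(l\ge1).$$

*Then $F_T(\bar\pi)-F_T(\pi)-L_T^{\rm loc}=\sum_{b+l\le T}R_{T,b,l}$. For $L_T^{\rm seq}$, the same identity holds with the terms $l=0$ omitted.*

The proof is in Appendix B.1. Each term involves two policy changes, made $l$ steps apart. The next proposition, proved in Appendix B.2, compares how one change and two changes propagate.

**Proposition 3.3.** *There are pairs $(u_b,H_b)$, depending only on $K$, $B$ and $f$, that dominate $g_b$ for every $\pi$. They satisfy $|u_b|\le\lambda^b$ and, if $\lambda>1$, also $|H_b|\le C\Delta\lambda^{2b}$.*

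### 3.2 Matching bounds

The growth rate $\lambda^{2b}$ eventually exceeds what Pinsker's inequality permits for $n$ agents. Using the better estimate at each horizon gives the upper bound.

**Proposition 3.4.** *Let $\lambda>1$ and $1<p\le2$. Each of the following totals is achieved by weights that are valid at every $\pi$.*

*(a) $|\nu|\le C\sum_{T\ge0}(\gamma\lambda)^T\min\{\sqrt n,\Delta\lambda^T\}^{p-1}$, if $\gamma\lambda<1$.*

*(b) $|\nu|\le C\sum_{b\ge0}\gamma^b\min\{\lambda^b\sqrt n,\,n\}$, if $p=2$.*

*(c) $|\nu|\le C\Delta^{p-1}$, if $\gamma\lambda^p<1$. In this case (1) holds even with $\varepsilon_h$ defined as the maximal TV distance between $\pi^h$ and $\bar\pi^h$. With that definition, $|L^h(\bar\pi^h)|\le\nu_h\varepsilon_h$ as well.*

The proof is in Appendix B.3. The case $\lambda\le1$ is covered by increasing $\lambda$ to any value in $(1,\gamma^{-1/2})$. In the other direction, we have the following.

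**Proposition 3.5.** *Let $\lambda>0$, $1<p\le2$ and $\eta\in(0,1)$. There are $\Delta_0,c_0>0$, depending only on $\gamma,\lambda,p,\eta$, such that for every $d$ with $\Delta_0\le d\le\min\{\Delta,\sqrt n\}$,*

$$\mathcal P_p(n,\Delta)\ge c_0\Big[d^{\,p-1}(\sqrt n/d)^{(p-\alpha)_+}\Big]^{1-\eta}.$$

*Moreover, $\mathcal P_p(n,n)\ge n^{(p-1)/2}/C$ for all large $n$.*

The instances are described in Section 4, and the proof is in Appendix B.4. Together the two propositions give our main result.

**Theorem 3.6.** *Let $\lambda>0$, $1<p\le2$ and $d=\min\{\Delta,\sqrt n\}$. Assume $\gamma\lambda<1$ or $p=2$, and define*

$$\Lambda=\begin{cases}d^{\,p-1}(\sqrt n/d)^{(p-\alpha)_+},&\gamma\lambda<1,\\[2pt] n^{1-\alpha/2},&\gamma\lambda\ge1.\end{cases}$$

*(i) $\mathcal P_p(n,\Delta)\le C\Lambda$, with an extra factor $1+\log(\sqrt n/d)$ if $\alpha=p$, and an extra factor $1+\log n$ if $\alpha=1$.*

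*(ii) For each $\eta\in(0,1)$ there are $\Delta_0,c_0>0$ such that $\mathcal P_p(n,\Delta)\ge c_0\Lambda^{1-\eta}$ whenever $d\ge\Delta_0$.*

*(iii) If $\gamma\lambda<1$, then $\mathcal P_p(n,n)=\Theta(n^{(p-1)/2})$.*

**Corollary 3.7.** *Let $1<p\le2$. If $\gamma\lambda^p<1$, then $\mathcal P_p(n,\Delta)$ is bounded in $n$ for every fixed $\Delta$. If $\gamma\lambda^p>1$, it grows at least as a positive power of $n$ for every sufficiently large fixed $\Delta$.*

Both are proved in Appendix B.5. For the KL penalty there are three regimes.

| Regime | Order $\Lambda$ of the price |
|---|---|
| $\gamma\lambda^2<1$ | $\min\{\Delta,\sqrt n\}$ |
| $\gamma\lambda<1<\gamma\lambda^2$ | $\min\{\Delta,\sqrt n\}^{\alpha-1}\,n^{1-\alpha/2}$ |
| $\gamma\lambda>1$ | $n^{1-\alpha/2}$ |

For example, $\gamma=0.9$ and $\lambda=1.08$ satisfy $\gamma\lambda<1$. On networks of large constant degree, the KL price nevertheless grows like about $n^{0.3}$. The penalty $\mathrm{KL}^{2/3}$ has bounded price on the same networks.

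*Remark 3.8.* Inequality (14) of [1] is derived there for an arbitrary pair of policies. Once $\kappa$ exceeds the diameter, its weights are $2\gamma\max|A_\pi^h|/(1-\gamma)^2$. These have bounded sum, since Proposition 3.3 gives $\sum_h\max|A^h_\pi|\le\sum_b\gamma^b|u_b|\le1/(1-\gamma\lambda)$. Its additive truncation term tends to zero as $\kappa\to\infty$. Our instances with $\gamma\lambda<1$ satisfy both assumptions of [1] (Section 4.1). That inequality therefore fails for some pairs of policies when $n$ and $\kappa$ are large, and no rescaling independent of $n$ repairs it.

### 3.3 Algorithm

Suppose $\gamma\lambda<1$, and choose $p\in(1,2]$ with $\gamma\lambda^p<1$. Let $f_0$ be a reward and $f_1,\dots,f_M$ be costs, with constraints $J_j\le c_j$. Each may be a convex combination of signals satisfying Assumption 2.3, such as an average of local rewards.

In this subsection, $\varepsilon_h$ is the maximal TV distance from $\pi^h$. Proposition 3.4(c) and linearity give weights $\nu_{j,h}$ for $f_j$ with $\sum_h\nu_{j,h}\le\Omega:=C\Delta^{p-1}$. Given a feasible $\pi$, let $\sigma_j=c_j-J_j(\pi)$. All agents simultaneously solve

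$$\max_{\bar\pi^h}\ L_0^h(\bar\pi^h)-\nu_{0,h}\varepsilon_h^p\quad\text{s.t.}\quad L_j^h(\bar\pi^h)+\nu_{j,h}\varepsilon_h^p\le\frac{\sigma_j\nu_{j,h}}{\Omega},\quad j=1,\dots,M.\tag{2}$$

**Corollary 3.9.** *The resulting policy satisfies every constraint. Let $\mathcal G=\sum_h\max_{\hat\pi^h}L_0^h(\hat\pi^h)$. For every $0\le\theta\le\min\{1,\min_j\sigma_j/(2\Omega)\}$,*

$$J_0(\bar\pi)-J_0(\pi)\ge\theta\mathcal G-\Omega\theta^p.$$

*In particular, the return does not decrease.*

The proof is in Appendix B.6.

## 4 Hard instances

The lower bounds use three devices. An amplifier multiplies a small bias in the actions by about $\lambda$ per step. A sharpener makes that bias visible in an average of $w$ agents at resolution close to $1/w$. A hub then responds only when two signals, generated at different times, are both biased.

### 4.1 Setup

The agents form a layered network. A *source* has a trivial state, and its value is its action in $\{\pm1\}$. Every other agent has one action, and its value is its state. Its next state is drawn using the current values of the agents that it reads. Put $c=\min\{\lambda,1\}/2$.

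**Amplifier (used only when $\lambda>1$).** A *block* has $m\ge2$ inputs followed by $\tau$ layers of $m$ agents. Each agent reads the average $x$ of the preceding layer. It takes a value in $\{\pm1\}$ with mean

$$\varphi(x)=\max\{-1,\min\{1,\lambda x\}\}.$$

One agent of the last layer is the output. An amplifier is an $m$-ary tree of blocks with $r$ levels, whose leaves are $m^r$ sources. It has depth $r\tau$ and at most $(2\tau+1)m^r$ agents. For $r=0$ it is a single source.

**Sharpener.** Each layer has $w^2$ positions $(i,j)\in[w]^2$. Layer $0$ consists of the outputs of $w^2$ disjoint amplifiers. Position $(i,j)$ in a later layer reads the average $x$ of positions $(j,1),\dots,(j,w)$ in the preceding layer. It takes the value $\operatorname{sign}(x)$ with probability $c|x|$, and $0$ otherwise.

**Hub.** Take two disjoint copies of this construction, with $k$ and $k+1$ sharpening layers. The hub reads the average $Y$ of positions $(1,1),\dots,(1,w)$ in the last layer of the first copy, and the corresponding average $Y'$ of the second. Its state lies in $\{0,1\}$, and its next state is $1$ with probability

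$$\tfrac12-\tfrac c2G(Y,Y'),\qquad G(x,x')=\tfrac12\big(|x+x'|-|x-x'|\big).$$

The function $G$ is odd and $1$-Lipschitz in each argument, and it equals $\min\{x,x'\}$ for $x,x'\ge0$. The signal $f$ is the hub's state.

Initial states are independent. The hub starts uniformly on $\{0,1\}$, and the amplifier and sharpener agents start uniformly on $\{\pm1\}$. Idle agents bring the total to $n$. Under the policy $\pi_\theta$, each source plays an action of mean $\theta$, regardless of the state. We take $B=I$.

Changing one input moves an amplifier agent's law by at most $\lambda/m$ in TV. For a sharpener agent the bound is $2c/w$, and for the hub it is $c/w$. These agents have $m$, $w$ and $2w$ inputs, so $\|K\|\le\lambda$.

Join each agent to those it reads, and attach idle agents arbitrarily. All influence then has range one, so $\sum_je^{\beta\operatorname{dist}(i,j)}W^{ij}\le2\lambda e^\beta$. This is below $2/\gamma$ if $\gamma\lambda<1$ and $\beta>0$ is small. Thus Assumption 2.1 of [1] holds. Assumption 2.2 of [1] holds because the policies ignore the state.

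### 4.2 Results

**Lemma 4.1 (Amplification).** *Let $\lambda>1$ and $\Gamma:=\lambda^\tau/2\ge1$. There are $m\le C\lambda^{2\tau}$ and $y_0\in(0,1/2]$ with the following property. For all $r\ge0$ and $y\in(0,y_0]$, some source bias $\theta\in(0,y\Gamma^{-r}]$ gives the amplifier an output of mean exactly $y$.*

**Lemma 4.2 (Sharpening).** *Fix $k\ge1$ and put $y=w^{-1+2^{-k}}$. Suppose the values in layer $0$ of both copies are independent signs of mean $y$. For all large $w$,*

$$\mathbb E\,G(Y,Y')\ge c^{k+1}y/2.\tag{3}$$

**Lemma 4.3 (Invisible loss).** *Let $\pi=\pi_0$ and $\bar\pi=\pi_\theta$. Both surrogates are zero. If (3) holds when both copies are fed by sources of bias $\theta$, then*

$$J(\bar\pi)-J(\pi)\le-\tfrac14\,c^{k+2}\gamma^{r\tau+k+2}\,y.\tag{4}$$

The proofs are in Appendix C. The error has the harmful sign, since the reward $f$ falls and the cost $1-f$ rises. If a penalty is smaller than this rise, place the cost threshold between the certified bound and the true new cost. The old policy is then feasible, and the certificate accepts an unsafe update.

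## 5 Related work

### 5.1 Multi-agent trust regions

The bounds in [3, 4] extend those of [10, 2] and have total weight of order $n$ for a bounded signal. The method of [13] likewise divides the trust region by $n$. The closest work is [1], from which we take the model and the local surrogate.

For potential games, Cen et al. [11] and Alatur et al. [12] control simultaneous updates by telescoping over agents and applying Pinsker's inequality. We use that device in Lemma A.3(d), whose second estimate also has a counterpart for static games in [11]. The factor $\sqrt n$ in [12] multiplies the joint KL divergence, so it is a weight on each agent, obtained without any interaction assumption. Our $\sqrt n$ is the sum of all the weights.

### 5.2 Correlation decay

Locality of value functions was developed in [5, 6]. Alfano and Rebeschini [7] use Dobrushin-type assumptions to analyze natural policy gradient. Chakraborty et al. [8] separate the influence of the environment from that of the policy, and analyze updates of one agent at a time. The first-order part of Proposition 3.3 is the standard estimate of this literature.

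Wang et al. [9] obtain smoothness uniform in $n$ by separately assuming that the Hessian decays with distance, and they note that value decay does not supply this. For finite models, we derive second-order bounds from the influence matrices and identify where they cease to be uniform. Second derivatives under Dobrushin's uniqueness condition are classical for Gibbs measures [14]. Our threshold lies in the expansive range $\lambda>1$.

### 5.3 Expansion and amplification

A ratio of discounting to expansion appears in [15] as a Hölder exponent of the return of a chaotic control system. Here the return is smooth for each $n$, and $\alpha$ governs the failure of uniformity in $n$. Amplifying a bias by composing small circuits is a classical idea [16]. Unbiased rounding to $\{-1,0,1\}$ is familiar from gradient compression [17], and the sharpener is wired as a de Bruijn graph.

## 6 Conclusion

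The condition $\gamma\lambda<1$ controls first-order influence uniformly in the number of agents, but it only reduces the price of a KL trust region from $n$ to $\sqrt n$. With bounded degree, the price stays bounded below the threshold $\gamma\lambda^2=1$ and can grow polynomially above it. Sequential conditioning does not change these exponents. Lowering the exponent of the penalty restores a bounded price for bounded degree throughout $\gamma\lambda<1$.

## References

[1] L. Zhang, L. Li, W. Wei, H. Song, Y. Yang, and J. Liang. Scalable constrained policy optimization for safe multi-agent reinforcement learning. In *NeurIPS*, 2024.

[2] J. Schulman, S. Levine, P. Abbeel, M. Jordan, and P. Moritz. Trust region policy optimization. In *ICML*, 2015.

[3] J. G. Kuba, R. Chen, M. Wen, Y. Wen, F. Sun, J. Wang, and Y. Yang. Trust region policy optimisation in multi-agent reinforcement learning. In *ICLR*, 2022.

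[4] S. Gu, J. G. Kuba, Y. Chen, Y. Du, L. Yang, A. Knoll, and Y. Yang. Safe multi-agent reinforcement learning for multi-robot control. *Artificial Intelligence*, 319:103905, 2023.

[5] G. Qu, A. Wierman, and N. Li. Scalable reinforcement learning for multi-agent networked systems. arXiv:1912.02906, 2019.

[6] G. Qu, Y. Lin, A. Wierman, and N. Li. Scalable multi-agent reinforcement learning for networked systems with average reward. In *NeurIPS*, 2020.

[7] C. Alfano and P. Rebeschini. Dimension-free rates for natural policy gradient in multi-agent reinforcement learning. arXiv:2109.11692, 2021.

[8] S. Chakraborty, A. K. Rege, C. Monteleoni, and L. Chen. A unified framework for locality in scalable MARL. arXiv:2602.16966, 2026.

[9] D. Wang, P. Dai, W. Yu, and W. Ren. Scalable policy optimization for networked multi-agent reinforcement learning with continuous state-action spaces. arXiv:2607.18554, 2026.

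[10] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

[11] S. Cen, F. Chen, and Y. Chi. Independent natural policy gradient methods for potential games: Finite-time global convergence with entropy regularization. In *CDC*, 2022.

[12] P. Alatur, A. Barakat, and N. He. Independent policy mirror descent for Markov potential games: Scaling to large number of players. arXiv:2408.08075, 2024.

[13] H. Li and H. He. Multi-agent trust region policy optimization. arXiv:2010.07916, 2020.

[14] H. Künsch. Decay of correlations under Dobrushin's uniqueness condition and its applications. *Communications in Mathematical Physics*, 84:207–222, 1982.

[15] T. Wang, S. Herbert, and S. Gao. Fractal landscapes in policy optimization. In *NeurIPS*, 2023.

[16] L. G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 5:363–366, 1984.

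[17] W. Wen, C. Xu, F. Yan, C. Wu, Y. Wang, Y. Chen, and H. Li. TernGrad: Ternary gradients to reduce communication in distributed deep learning. In *NeurIPS*, 2017.

## A Preliminary lemmas

**Lemma A.1.** *Let $(u,H)$ dominate $g$. For $x,y\in\{0,1\}$, let $\omega_i^{xy}$ be probability measures on coordinate $i$ with*

$$\mathrm{TV}(\omega_i^{1y},\omega_i^{0y})\le e_i,\qquad \mathrm{TV}(\omega_i^{x1},\omega_i^{x0})\le e_i'.$$

*Put $\Phi^{xy}=\int g\,d\bigotimes_i\omega_i^{xy}$. Then $|\Phi^{1y}-\Phi^{0y}|\le\sum_iu_ie_i$, and*

$$|\Phi^{11}-\Phi^{10}-\Phi^{01}+\Phi^{00}|\le\sum_{i\ne k}H_{ik}e_ie_k'+2\sum_iu_i\min\{e_i,e_i'\}.$$

*Proof.* A signed measure of mass zero is $t$ times a difference of probability measures, where $t$ is half its $\ell_1$ norm. Call $t$ its size. Integrating $g$ against such a measure in coordinate $i$, and probability measures elsewhere, gives at most $tu_i$ in absolute value. With two such measures, of sizes $t,t'$ in coordinates $i\ne k$, the bound is $tt'H_{ik}$.

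Extend each $\omega_i^{xy}$ bilinearly to $[0,1]^2$. The measures $\partial_x\omega_i$, $\partial_y\omega_i$ and $\partial_x\partial_y\omega_i$ have mass zero. Their sizes are at most $e_i$, $e_i'$ and $2\min\{e_i,e_i'\}$. By the product rule, $|\partial_x\Phi|$ and $|\partial_x\partial_y\Phi|$ satisfy the two stated bounds. Integration completes the proof. ∎

**Lemma A.2.** *Let $N$ be a product kernel with influence at most a $\Delta$-sparse matrix $M$. If $(u,H)$ dominates $g$, then $(uM,H')$ dominates $Ng$, where*

$$H'_{jj'}=(M^\top HM)_{jj'}+2\sum_iu_i\min\{M_{ij},M_{ij'}\}.$$

*Moreover, $|uM|\le\|M\||u|$ and $|H'|\le\|M\|^2|H|+2\Delta\|M\||u|$.*

*Proof.* Apply Lemma A.1 with $e_i=M_{ij}$ and $e_i'=M_{ij'}$. For the totals, use $\sum_{j,j'}\min\{M_{ij},M_{ij'}\}\le\Delta\sum_jM_{ij}$. ∎

**Lemma A.3.** *Let $(u,H)$ dominate $g$, and suppose $\mathrm{TV}(\pi^h(\cdot\mid s),\bar\pi^h(\cdot\mid s))\le\varepsilon_h$ for all $h,s$. Put $\psi=(\bar\Pi-\Pi)g$ and $\chi=\psi-\sum_h(\Pi_h-\Pi)g$.*

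*(a) $\|\psi\|_\infty\le\langle u,\varepsilon\rangle$.*

*(b) $\delta_j(\psi)\le\sum_h\varepsilon_hV_{hj}$, where $V_{hj}=(HB)_{hj}+2u_h\mathbf 1\{B_{hj}>0\}$.*

*(c) $\|\chi\|_\infty\le\varepsilon^\top H\varepsilon$.*

*(d) If agent $h$'s KL divergence is at most $\varepsilon_h^2$ for all $h,s$, then*

$$\|\chi\|_\infty\le2\langle u,\varepsilon\rangle\|\varepsilon\|_2\qquad\text{and}\qquad\|\chi\|_\infty\le6\|g\|_\infty\|\varepsilon\|_2^2.$$

*Proof.* For (a) and (b), use Lemma A.1 with $x$ selecting the policy and $y$ selecting the value of $s^j$. Then $e_h=\varepsilon_h$ and $e'_h=B_{hj}$.

For (c), write $\chi=\sum_h\chi^{(h)}$, where

$$\chi^{(h)}=\big(\Pi_{\{1,\dots,h\}}-\Pi_{\{1,\dots,h-1\}}-\Pi_h+\Pi\big)g.$$

Apply Lemma A.1 with $e_i=\varepsilon_h\mathbf 1\{i=h\}$ and $e_i'=\varepsilon_i\mathbf 1\{i<h\}$. This gives $|\chi^{(h)}|\le\sum_{k<h}H_{hk}\varepsilon_h\varepsilon_k$.

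For (d), fix $s$. Additivity of KL and Pinsker's inequality give, for every set $I$ of agents,

$$\mathrm{TV}\Big(\bigotimes_{h\in I}\pi^h(\cdot\mid s),\ \bigotimes_{h\in I}\bar\pi^h(\cdot\mid s)\Big)\le\|\varepsilon\|_2.\tag{5}$$

The quantity $\chi^{(h)}(s)$ is the difference between the new and old expectations of one function of $(a^1,\dots,a^{h-1})$. That function is the effect of switching agent $h$, so its absolute value is at most $u_h\varepsilon_h$. The first estimate follows from (5).

For the second estimate, put $S=\|\varepsilon\|_2^2$. Consider the unit vectors $v_h=\sqrt{\pi^h(\cdot\mid s)}$ and $\bar v_h=\sqrt{\bar\pi^h(\cdot\mid s)}$. Write $\bar v_h=t_hv_h+o_h$, with $o_h\perp v_h$ and $t_h\in[0,1]$. Jensen's inequality gives $\varepsilon_h^2\ge-2\log t_h\ge2(1-t_h)$. Hence $\|o_h\|^2=1-t_h^2\le\varepsilon_h^2$.

Let $X=\bigotimes_hv_h$ and $\bar X=\bigotimes_h\bar v_h$. Let $X_h$ be $X$ with its $h$th factor replaced by $\bar v_h$. Then

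$$\|\bar X-X\|^2=2\Big(1-\prod_ht_h\Big)\le S,\qquad\sum_h\|X_h-X\|^2\le S.$$

Expand $Z=\bar X-X-\sum_h(X_h-X)$ into orthogonal tensors, grouped by the number of factors $o_h$.

- With no such factor, the coefficient is $\prod_ht_h-1+\sum_h(1-t_h)\in[0,S/2]$.
- With one factor $o_h$, the coefficient is $\prod_{k\ne h}t_k-1$, whose square is at most $S/2$. These terms have total squared norm at most $S^2/2$.
- The total squared norm of the remaining terms is the probability that at least two occur among independent events of probabilities $\|o_h\|^2$. This is at most $S^2/2$.

Thus $\|Z\|\le2S$. Let $g$ act by multiplication by $g(s,\cdot)$. For any vector $X'$,

$$\langle X',gX'\rangle-\langle X,gX\rangle=2\langle gX,X'-X\rangle+\langle X'-X,g(X'-X)\rangle.$$

Apply this to $\bar X$ and to each $X_h$, and subtract. We obtain $|\chi(s)|\le\|g\|_\infty(2\|Z\|+2S)\le6\|g\|_\infty S$. ∎

## B Supplementary materials for Section 3

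### B.1 The proof of Lemma 3.2

Replacing $\pi$ by $\bar\pi$ one time step at a time gives

$$F_T(\bar\pi)-F_T(\pi)=\sum_{b\le T}\bar\mu_{T-b}\psi_b.\tag{6}$$

The same telescoping gives

$$\bar\mu_t-\mu_t=\sum_{l=1}^t\bar\mu_{t-l}(\bar\Pi-\Pi)P(\Pi P)^{l-1}.$$

Subtract $L_T^{\rm seq}$ from (6) and substitute this identity with $t=T-b$. This produces the terms with $l\ge1$. Finally, $L_T^{\rm seq}-L_T^{\rm loc}=\sum_{b\le T}R_{T,b,0}$. ∎

### B.2 The proof of Proposition 3.3

Take $u_0=(\delta_i(f))_i$, and let $H_0=(\delta_{ik}(f))_{ik}$ with zero diagonal. We have $\delta_{ik}(f)\le2\delta_i(f)$, and $\delta_{ik}(f)=0$ if $f$ does not depend on coordinate $k$. Hence $|u_0|\le1$ and $|H_0|\le2\Delta$.

Obtain $(u_{b+1},H_{b+1})$ by applying Lemma A.2 first with $B$ and then with $K$. Then $u_b=u_0(BK)^b$, so $|u_b|\le\lambda^b$. Since $\|K\|\le\lambda$,

$$|H_{b+1}|\le\|K\|^2\big(\|B\|^2|H_b|+2\Delta\|B\|\lambda^b\big)+2\Delta\lambda^{b+1}\le\lambda^2|H_b|+2\Delta(\lambda+1)\lambda^{b+1}.$$

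Divide by $\lambda^{2b+2}$ and sum over $b$. For $\lambda>1$ the resulting geometric series converges, so $|H_b|\le C\Delta\lambda^{2b}$. ∎

### B.3 The proof of Proposition 3.4

Adding a constant to $f$ does not affect (1). We may therefore assume $0\le f\le1$, and hence $0\le g_b\le1$.

**Step 1: three estimates for each term.** Let $V_b$ be the matrix of Lemma A.3(b) for $g_b$. Put $E_{b,0}=H_b$, and $E_{b,l}=V_bK(BK)^{l-1}$ for $l\ge1$.

For $l\ge1$, Lemmas A.3(b) and A.2 bound the oscillation vector of $P(\Pi P)^{l-1}\psi_b$ by $\varepsilon^\top E_{b,l}$. Now apply Lemma A.3(a). For $l=0$, apply Lemma A.3(c). In both cases,

$$|R_{T,b,l}|\le\varepsilon^\top E_{b,l}\,\varepsilon,\qquad|E_{b,l}|\le C\Delta\lambda^{2b+l}.\tag{7}$$

The second inequality uses $|V_b|\le\|B\|(|H_b|+2\Delta\lambda^b)$ and Proposition 3.3.

For $l\ge1$, inequality (5) gives $|R_{T,b,l}|\le2\|\psi_b\|_\infty\|\varepsilon\|_2$. Also, $\|\psi_b\|_\infty\le\min\{\langle u_b,\varepsilon\rangle,\|\varepsilon\|_2\}$. Together with Lemma A.3(d) for $l=0$, this yields

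$$|R_{T,b,l}|\le2\langle u_b,\varepsilon\rangle\|\varepsilon\|_2,\qquad |R_{T,b,l}|\le6\|\varepsilon\|_2^2.\tag{8}$$

In (7), use $\varepsilon_h\varepsilon_k\le(\varepsilon_h^2+\varepsilon_k^2)/2$. In (8), use $2\varepsilon_h\|\varepsilon\|_2\le\sqrt n\,\varepsilon_h^2+\|\varepsilon\|_2^2/\sqrt n$. Each of the three estimates then has the form $\sum_hq_h\varepsilon_h^2$, with $q\ge0$ independent of the policies. The respective totals $|q|$ are at most

$$C\Delta\lambda^{2b+l},\qquad2\sqrt n\,\lambda^b,\qquad6n.\tag{9}$$

To prove (b), choose the better of the last two for each term. Then sum using Lemma 3.2 and $\sum_{l\ge0}\sum_{T\ge b+l}\gamma^T=\gamma^b/(1-\gamma)^2$.

**Step 2: one horizon.** Put $D_T=\min\{\sqrt n,\Delta\lambda^T\}$. Choose the better of the first two estimates in (9), and sum over $b+l\le T$. Since $\lambda>1$,

$$\sum_{b+l\le T}\lambda^{2b+l}\le C\lambda^{2T},\qquad\sum_{b+l\le T}\lambda^b\le C\lambda^T.$$

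We obtain a vector $q_T\ge0$, independent of the policies, with

$$|F_T(\bar\pi)-F_T(\pi)-L_T|\le\sum_hq_{T,h}\varepsilon_h^2,\qquad|q_T|\le C\lambda^TD_T.\tag{10}$$

**Step 3: small and large moves.** Call agent $h$ *small* if $\varepsilon_h\le1/D_T$, and *large* otherwise. Let $\tilde\pi$ use $\bar\pi^h$ for small agents and $\pi^h$ for large agents. Put $U_T=\sum_{b\le T}u_b$, so that $|U_T|\le C\lambda^T$.

Apply (6) with $\tilde\pi$ as the old policy, and then Lemma A.3(a). This gives

$$|F_T(\bar\pi)-F_T(\tilde\pi)|\le\sum_{h\text{ large}}U_{T,h}\varepsilon_h.$$

By Lemma A.3(a), the same quantity bounds the change in either $L_T$ when the new policy goes from $\tilde\pi$ to $\bar\pi$. Applying (10) to the pair $(\pi,\tilde\pi)$, we conclude that

$$\begin{aligned}|F_T(\bar\pi)-F_T(\pi)-L_T|&\le\sum_{h\text{ small}}q_{T,h}\varepsilon_h^2+2\sum_{h\text{ large}}U_{T,h}\varepsilon_h\\&\le\sum_h\big(D_T^{p-2}q_{T,h}+2D_T^{p-1}U_{T,h}\big)\varepsilon_h^p.\end{aligned}$$

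Hence the weights

$$\nu=\sum_T\gamma^T\big(D_T^{p-2}q_T+2D_T^{p-1}U_T\big)$$

are valid, and $|\nu|\le C\sum_T(\gamma\lambda)^TD_T^{p-1}$. This proves (a).

For (c), repeat Steps 2 and 3 with $D_T=\Delta\lambda^T$, using only (7). These arguments need only that $\varepsilon_h$ bounds the TV distance. The total is at most $C\Delta^{p-1}\sum_T(\gamma\lambda^p)^T$. Finally, Lemma A.3(a) and $D_T\ge1$ give $|L^h|\le\sum_T\gamma^TU_{T,h}\varepsilon_h\le\nu_h\varepsilon_h$. ∎

### B.4 The proof of Proposition 3.5

For $0<\theta\le1/2$, the divergence of a source between $\pi_0$ and $\pi_\theta$ is $-\frac12\log(1-\theta^2)\le\theta^2$. It is zero for all other agents. By Lemma 4.3, whenever (3) holds, all weights valid at $\pi_0$ satisfy

$$|\nu|\ge\tfrac14\,c^{k+2}\gamma^{r\tau+k+2}\,y\,\theta^{-p}.\tag{11}$$

**Fixed parameters.** Choose $k\ge1$ with $2^{-k}\le\eta$.

If $\alpha<p$, take $m,\Gamma,y_0$ from Lemma 4.1, with $\tau$ so large that

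$$\gamma^\tau\Gamma^p=2^{-p}\lambda^{(p-\alpha)\tau}\ge m^{(1-\eta)(p-\alpha)/2}.\tag{12}$$

This is possible because $m\le C\lambda^{2\tau}$. If $\alpha\ge p$, use no amplifier blocks, and set $r=\tau=0$, $m=\Gamma=1$ and $y_0=1/2$.

**Size of the network.** Put $C_*=4\tau+2k+5$, $w=\lfloor d/\sqrt{C_*}\rfloor$ and $y=w^{-1+2^{-k}}$. If $\alpha<p$, put $r=\lfloor\log_m(n/d^2)\rfloor$. The number of non-idle agents is at most

$$2w^2\big((2\tau+1)m^r+k+1\big)+1\le C_*w^2m^r\le n.$$

Choose $\Delta_0\ge m$ so large that $d\ge\Delta_0$ implies both $y\le y_0$ and the conclusion of Lemma 4.2. Each agent then reads at most $\max\{m,2w\}\le\Delta$ others.

**The bound.** Choose $\theta\le y\Gamma^{-r}$ from Lemma 4.1, or $\theta=y$ if there are no blocks. The amplifiers are disjoint, so their outputs are independent signs of mean $y$. Thus (3) holds, and (11) gives

$$|\nu|\ge\tfrac14(c\gamma)^{k+2}\,y^{1-p}\,(\gamma^\tau\Gamma^p)^r.$$

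Here $y^{1-p}\ge w^{(1-\eta)(p-1)}$ and $w\ge d/(2\sqrt{C_*})$. This proves the first claim when $\alpha\ge p$. When $\alpha<p$, also use (12) and $m^r\ge n/(md^2)$.

**Unrestricted degree.** Take $r=k=0$ and $w=\lfloor(n-1)/3\rfloor$. Use layers of only $w$ agents, each reading the entire preceding layer, and let the hub read both last layers in full. There are $3w+1$ non-idle agents. The influence bounds and the proof of Lemma 4.3 are unchanged.

Put $\theta=y=6/(c\sqrt w)$, which is at most $1/2$ for large $n$. The averages $Y,Y'$ have means $y,cy$, and variances at most $1/w$ and $(1+c^2)/w$. Since $G$ is $1$-Lipschitz in each argument,

$$\mathbb E\,G(Y,Y')\ge cy-(1+\sqrt2)/\sqrt w\ge cy/2.$$

So (3) holds, and (11) gives $|\nu|\ge\frac14c^2\gamma^2y^{1-p}\ge n^{(p-1)/2}/C$. ∎

### B.5 The proofs of Theorem 3.6 and Corollary 3.7

For the upper bounds we may assume $\lambda>1$, so that $\gamma=\lambda^{-\alpha}$.

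Suppose $\alpha>1$, and put $x=\sqrt n/d\ge1$. The sum in Proposition 3.4(a) equals

$$d^{\,p-1}\Big(\sum_{T:\,\lambda^T\le x}\lambda^{(p-\alpha)T}+x^{p-1}\sum_{T:\,\lambda^T>x}\lambda^{(1-\alpha)T}\Big).$$

The second term in the bracket is at most $Cx^{p-\alpha}$. The first is at most $Cx^{(p-\alpha)_+}$ if $\alpha\ne p$, and at most $C(1+\log x)$ if $\alpha=p$.

Suppose $\alpha\le1$ and $p=2$. The sum in Proposition 3.4(b) equals

$$\sqrt n\sum_{b:\,\lambda^b\le\sqrt n}\lambda^{(1-\alpha)b}+n\sum_{b:\,\lambda^b>\sqrt n}\lambda^{-\alpha b}.$$

This is at most $Cn^{1-\alpha/2}$ if $\alpha<1$, and at most $C\sqrt n(1+\log n)$ if $\alpha=1$. Part (i) follows.

Part (ii) is Proposition 3.5, applied with $d=\min\{\Delta,\sqrt n\}$ if $\alpha>1$, and with $\Delta_0$ in place of $d$ otherwise. Part (iii) follows from (i) with $d=\sqrt n$ and the last claim of Proposition 3.5.

For Corollary 3.7, use Proposition 3.4(c) when $p<\alpha$. When $p>\alpha$, use Proposition 3.5 with $\eta=1/2$ and $d=\Delta_0$. ∎

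### B.6 The proof of Corollary 3.9

The feasible set of (2) is compact and contains $\pi^h$, so a maximizer exists. Summing the constraints over $h$ and applying (1) gives $J_j(\bar\pi)-J_j(\pi)\le\sigma_j$. Hence $\bar\pi$ is feasible.

Let $\hat\pi^h$ maximize $L_0^h$. The mixture $(1-\theta)\pi^h+\theta\hat\pi^h$ is admissible and has $\varepsilon_h\le\theta$. It is feasible for (2), because

$$L_j^h+\nu_{j,h}\varepsilon_h^p\le2\nu_{j,h}\theta\le\sigma_j\nu_{j,h}/\Omega.$$

The surrogate $L_0^h$ is affine and vanishes at $\pi^h$. The optimal value of (2) is therefore at least $\theta L_0^h(\hat\pi^h)-\nu_{0,h}\theta^p$. Sum over $h$ and apply (1) to $f_0$. ∎

## C Supplementary materials for Section 4

### C.1 The proof of Lemma 4.1

Feed one block with independent signs of mean $\theta$. Let $M_l$ be the average of layer $l$, with $M_0$ the average of the inputs. The output has mean $\Psi(\theta)=\mathbb E_\theta M_\tau$. This is a polynomial in $\theta$, and $\Psi(0)=0$ by symmetry. Differentiating the input density $\prod_i(1+\theta x_i)/2$ gives

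$$\Psi'(0)=m\,\mathbb E_0[M_\tau M_0].$$

We estimate this expectation at $\theta=0$. A sum of $m$ independent centered variables, each bounded by $2$ and of variance at most $1$, has fourth moment at most $4m+3m^2\le16m^2$. Applying this conditionally on the preceding layer, we get

$$\|M_0\|_4\le2/\sqrt m,\qquad\|M_{l+1}\|_4\le\lambda\|M_l\|_4+2/\sqrt m.$$

Hence $\|M_l\|_4\le C_0\lambda^l/\sqrt m$, where $C_0=2\lambda/(\lambda-1)$.

For every $x$ we have $|\lambda x-\varphi(x)|\le|\lambda x|^3$. By Hölder's inequality,

$$\mathbb E_0[M_{l+1}M_0]=\mathbb E_0[\varphi(M_l)M_0]\ge\lambda\,\mathbb E_0[M_lM_0]-2C_0^3\lambda^{3l+3}/m^2.$$

Iterating from $\mathbb E_0M_0^2=1/m$ yields

$$\Psi'(0)\ge\lambda^\tau\big(1-C_1\lambda^{2\tau}/m\big),\qquad C_1=\frac{2C_0^3\lambda^2}{\lambda^2-1}.$$

Take $m=\lceil4C_1\lambda^{2\tau}\rceil$. Then $\Psi'(0)\ge3\lambda^\tau/4>\Gamma$. So $\Psi(\theta)\ge\Gamma\theta$ on some interval $[0,y_0]$ with $0<y_0\le1/2$.

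By the intermediate value theorem, each $y\in(0,y_0]$ has a preimage under $\Psi$ in $(0,y/\Gamma]$. Take preimages $r$ times. The subtrees feeding a block are disjoint, so the amplifier's mean response is the $r$-fold composition of $\Psi$. ∎

### C.2 The proof of Lemma 4.2

Let $X_l$ be the vector of values in layer $l$. Let $Q$ be the averaging matrix with $Q_{(i,j),(j,j')}=1/w$ and all other entries zero. Put $Y_l=QX_l$. Each row of $Q$ has squared norm $1/w$. For $t\ge2$, all entries of $Q^t$ equal $1/w^2$, so each row has squared norm $1/w^2$.

The transition rule gives $\mathbb E[X_l\mid X_{l-1}]=cY_{l-1}$. Every coordinate of $Y_l$ therefore has mean $c^ly$. Put $\xi_0=X_0-y\mathbf 1$ and $\xi_l=X_l-cY_{l-1}$. All coordinates of all these vectors are centered and pairwise uncorrelated, and

$$Y_l-\mathbb EY_l=\sum_{t=0}^lc^{\,l-t}Q^{\,l-t+1}\xi_t.$$

Let $\varsigma_l$ be the largest standard deviation of a coordinate of $Y_l$. Every coordinate of every $\xi_t$ has variance at most $1$. For $l\ge1$ and each position $v$, we also have

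$$\operatorname{Var}\xi_l(v)\le\mathbb EX_l(v)^2=c\,\mathbb E|Y_{l-1}(v)|\le y+\varsigma_{l-1}.$$

Consequently,

$$\varsigma_0^2\le\frac1w,\qquad\varsigma_l^2\le\frac{y+\varsigma_{l-1}}w+\frac l{w^2}.\tag{13}$$

We claim that $\varsigma_l\le(l+1)w^{-1+2^{-l-1}}$ for $0\le l\le k$. This holds for $l=0$. For $1\le l\le k$ we have $y\le w^{-1+2^{-l}}$. The induction hypothesis and (13) then give $\varsigma_l^2\le(2l+1)w^{-2+2^{-l}}$, which proves the claim.

It follows that $\varsigma_k/y\to0$ as $w\to\infty$. Since $wy\to\infty$, one more application of (13) gives $\varsigma_{k+1}/y\to0$. Finally, for large $w$,

$$\mathbb E\,G(Y,Y')\ge G(c^ky,c^{k+1}y)-\varsigma_k-\varsigma_{k+1}\ge c^{k+1}y/2.\qquad∎$$

### C.3 The proof of Lemma 4.3

Put $\ell=r\tau+k+2$. For $T\ge\ell$, the averages that determine the hub's state at time $T$ come from source actions at two different times. The first copy uses actions at time $T-\ell+1$, and the second uses actions at time $T-\ell$. For $1\le T<\ell$, the second average depends only on initial states and transition noise.

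Suppose the sources act independently, with biases that may depend on the source and the time but not on the state. The two copies are then independent. Their transition rules commute with reversing all signs. A copy fed by unbiased actions, or by initial states, therefore produces a symmetric average.

Since $G$ is odd in each argument, $\mathbb Ef(z_T)=1/2$ unless $T\ge\ell$ and some actions are biased at both times $T-\ell$ and $T-\ell+1$. For $T=0$ this holds by the choice of initial law.

For any set $I$, the quantity $\mu_{T-b}\Pi_Ig_b$ is the expectation of $f(z_T)$ when actions are biased only at time $T-b$. It therefore equals $1/2$. Both surrogates are sums of differences of such quantities, so both vanish.

Finally, $F_T(\pi_0)=1/2$ for all $T$, and $F_T(\pi_\theta)=1/2$ for $T<\ell$. For $T\ge\ell$, inequality (3) gives $F_T(\pi_\theta)\le1/2-c^{k+2}y/4$. Summing over $T$ proves (4). ∎

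## D The discussion of limitations

1. The lower bound in Theorem 3.6(ii) loses a power $\eta$ and requires large degree. We do not determine the exact exponent at a fixed degree, or whether the logarithms at $\alpha\in\{1,p\}$ are necessary.
2. The price is a worst case over networks, and a particular graph may admit smaller weights. The lower bounds concern surrogates evaluated under the old joint policy, as in [1, 3, 4]. They do not cover methods that re-evaluate the policy after each agent moves.
3. Update (2) assumes exact surrogates, exact constraint slacks and known influence bounds. We do not analyze their estimation, and we report no experiments.
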